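# Additive Schwarz solvers for hp-FEM in elliptic optimal control: an elementary proof of the complexity estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a distributed elliptic optimal control problem without inequality constraints, discretized by hp-finite elements on conforming, shape-regular quadrilateral or hexahedral meshes. Beuchler and Hofer estimated the cost of two iterative solvers with additive Schwarz preconditioners:

- the conjugate gradient method of Schöberl and Zulehner, and
- the minimal residual method.

We give an elementary proof of their estimates, with a corrected range for two scaling parameters. As in their work, we take for granted a robust optimal solver for the lowest order space, matrix-vector products of linear cost and, for the first method, eigenvalue bounds for the preconditioners. The iteration numbers are bounded independently of the mesh size, the polynomial degrees and the regularization parameter. For a uniform degree $p$, a simple inexact patch solver gives the total cost $\mathcal O(N)$ for every $p$. This removes the logarithmic factors from the known bound.

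## 1 Introduction

The subject of this paper is the iterative solution of a linear-quadratic optimal control problem. The functional

$$J(y,u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx \tag{1}$$

is minimized over all controls $u\in L_2(\Omega)$ and states $y\in H^1_{\Gamma_{\mathcal D}}(\Omega)$ that are linked by

$$\mathfrak a(y,v):=\int_\Omega (D\nabla y\cdot\nabla v+cyv)\,dx=\int_\Omega (u+f)v\,dx\qquad\forall v\in H^1_{\Gamma_{\mathcal D}}(\Omega). \tag{2}$$

A Galerkin discretization with $N$ basis functions leads to a symmetric indefinite system. Schöberl and Zulehner [24] found norms in which this system is stable uniformly in $\alpha$. They also gave a preconditioned conjugate gradient method (PCG) for it. This method needs preconditioners for the mass matrix $M_N$ and for $Y_N=M_N+\sqrt\alpha K_N$, where $K_N$ is the stiffness matrix.

Beuchler and Hofer [3] carried this approach over to hp-FEM. Their main result, [3, Theorem 4.8], bounds the cost of the PCG by $\mathcal O(N)$ if $p=\mathcal O(\log N)$. For general $p$ the bound is $\mathcal O\big(N\sqrt{(1+\log N)^3\log^\chi\log N}\big)$ with any $\chi>1$. Both bounds are robust in $\alpha$. Their Theorem 4.9 is the counterpart for MINRES with fixed $\alpha$. The proof combines Brezzi's theorem, the eigenvalue theorems of [24], Pavarino's decomposition [22], its $L_2$ version [4], and the wavelet solver [2] for tensor product patches.

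Several of these ingredients have been studied further. Li and Zheng [19] obtain stable decompositions from tensor products of degree-preserving averaging operators, see also [15]. Brubeck and Farrell [10] treat arbitrary vertex patches by an elementwise change of basis, at a cost of at least $p^{d+1}$. For the Poisson problem on rectangular meshes, we refer to the uniform preconditioner for nodal spectral elements in [9] and to the quasi-optimal solver in [17].

The present proof uses none of these results. It has three steps.

1. The saddle point matrix is a direct sum of $3\times3$ matrices that depend on one parameter in $[0,1]$. Their determinant replaces Brezzi's theory.
2. The shift $L_k\mapsto L_{k-1}$ of the Legendre polynomials takes the place of multiplication by $x$. It gives a partition of unity that does not raise the degree and is stable in both $L_2$ and $H^1$.
3. The integrated Legendre coefficients of a polynomial are read as values of a piecewise linear function at $0,1,4,9,\dots$ A classical multilevel splitting of this function yields an $\mathcal O(p^d)$ solver on every vertex patch.

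Under the assumptions named in the abstract, the cost is $\mathcal O(N)$ for every uniform degree $p$, which implies both bounds of [3]. With exact patch solves, the same cost is obtained for boundary concentrated FEM (BC-FEM) on conforming meshes. Remark 4.10 compares the statements in detail. Apart from the assumed h-FEM solver, we quote only Clément's interpolation estimates and the standard error bounds for CG and MINRES.

Much of the method has earlier sources. The norms in step 1 are those of [24], and simultaneous diagonalization is a familiar tool in this setting, cf. [23]. Step 2 follows the plan of [22]. Its tensorization of a degree-preserving splitting is as in [19], with the shift in place of the averaging operators. In step 3, the interpretation of coefficients as grid values goes back to Korneev and Jensen [18], and its multilevel treatment for the element interior to [5]. The multilevel estimates adapt arguments from [6, 7, 8, 12, 14]. I have not found elsewhere the shift, the use of the nodes $i^2$ to include the boundary values, or the decoupling in Theorem 4.6.

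Section 2 states the problem and Section 3 its discretization. Section 4 contains the three steps and the main theorems.

We write $a\preceq b$ if $a\le Cb$, where $C$ is independent of the mesh size, the degrees, $\alpha$, and the parameter $\varepsilon$ introduced below. The relation $a\sim b$ means $a\preceq b\preceq a$. Inequalities between symmetric matrices refer to their quadratic forms. The $L_2$ and $H^1$ norms are $\|\cdot\|_0$ and $\|\cdot\|_1$, and $\underline y$ is the coefficient vector of $y$. Costs count arithmetic operations and square roots; assembly is not counted.

## 2 Setting of the problem

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polygon or polyhedron. The space $H^1_{\Gamma_{\mathcal D}}(\Omega)$ consists of the $H^1$ functions that vanish on $\Gamma_{\mathcal D}\subset\partial\Omega$. On this space, $\mathfrak a$ is symmetric and $\mathfrak a(y,y)\sim\|y\|_1^2$. Moreover, $D,c\in L_\infty(\Omega)$, $y_d,f\in L_2(\Omega)$ and $\alpha>0$.*

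With the adjoint state $q\in H^1_{\Gamma_{\mathcal D}}(\Omega)$, the optimality conditions for (1), (2) read

$$\langle y,\tilde y\rangle+\mathfrak a(\tilde y,q)=\langle y_d,\tilde y\rangle,\qquad \alpha\langle u,\tilde u\rangle-\langle q,\tilde u\rangle=0,\qquad \mathfrak a(y,\tilde q)-\langle u,\tilde q\rangle=\langle f,\tilde q\rangle \tag{3}$$

for all test functions $\tilde y,\tilde u,\tilde q$. Here $\langle\cdot,\cdot\rangle$ is the $L_2$ product. In order to treat $M_N$ and $Y_N$ together, we put

$$\mathfrak p_\varepsilon(y)=\|y\|_0^2+\varepsilon\,\mathfrak a(y,y),\qquad\varepsilon\ge0 .$$

## 3 Galerkin discretization

**Assumption 3.1.** *The mesh consists of elements $\mathcal R_s=\Phi_s([-1,1]^d)$ of diameter $h_s$, where the $\Phi_s$ are multilinear bijections with $|\Phi_s'|\preceq h_s$ and $|(\Phi_s')^{-1}|\preceq h_s^{-1}$. Two different elements are disjoint or meet in a common vertex, edge or face. The closure of $\Gamma_{\mathcal D}$ is a union of facets, i.e. of $(d-1)$-dimensional sides of elements.*

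In particular, each vertex belongs to a bounded number of elements. Let $\Pi_p$ denote the univariate polynomials of degree at most $p$, and let $\hat y_s=y\circ\Phi_s$. For degrees $p_s\ge1$, all three unknowns are sought in

$$\mathbb Y_N=\{y\in H^1_{\Gamma_{\mathcal D}}(\Omega):\ \hat y_s\in\Pi_{p_s}^{\otimes d}\ \text{for all } s\}.$$

The space defined in [3] is the case $p_s=p$. We use the usual basis of vertex, edge, face and interior functions, built from $(1\pm x)/2$ and the integrated Legendre polynomials. The latter are multiples of the functions $b_k$, $k\ge2$, where

$$b_0=1,\qquad b_1=x,\qquad b_k=L_k-L_{k-2},$$

and $L_k$ is the $k$-th Legendre polynomial. On each element, conversion to the tensor products of the $b_k$ has linear cost.

**Lemma 3.2.** *Every polynomial $\varphi=\sum_k a_kb_k$ on $(-1,1)$ satisfies*

$$\varphi(\pm1)=a_0\pm a_1,\qquad \|\varphi\|_0^2=\sum_{k\ge0}\frac{2(a_k-a_{k+2})^2}{2k+1},\qquad \|\varphi\|_1^2\sim\sum_{k\ge0}(k+1)a_k^2 .$$

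*Proof.* We have $L_k(\pm1)=(\pm1)^k$, $\|L_k\|_0^2=2/(2k+1)$ and $\varphi=\sum_k(a_k-a_{k+2})L_k$. This gives the two identities. Since $b_k'=(2k-1)L_{k-1}$ for $k\ge 1$, also $\|\varphi'\|_0^2=\sum_{k\ge1}2(2k-1)a_k^2$. The equivalence follows from $\|\varphi\|_0^2\preceq\sum_k a_k^2$ and $a_0^2\le2(a_0-a_2)^2+2a_2^2\le\|\varphi\|_1^2$. □

**Remark 3.3.** The squared $H^1$ norm on the cube is equivalent to a sum of $d$ squared tensor product norms, each with one factor $H^1$ and $d-1$ factors $L_2$. Operator norms multiply under tensor products of Hilbert spaces. Hence univariate operators that are bounded in both $L_2$ and $H^1$ have tensor products with the same property.

Let $M_N$ and $K_N$ be the Gram matrices of $\langle\cdot,\cdot\rangle$ and $\mathfrak a$. Then $M_N$ represents $\mathfrak p_0$, and $Y_N$ represents $\mathfrak p_{\sqrt\alpha}$. The discrete form of (3) is a linear system with the matrix

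$$\mathcal A=\begin{bmatrix}A&B^\top\\B&0\end{bmatrix},\qquad A=\operatorname{diag}(M_N,\alpha M_N),\qquad B=\begin{bmatrix}K_N&-M_N\end{bmatrix}. \tag{4}$$

## 4 The solution to the linear system

### 4.1 Solvers for saddle point systems

Following [24], put $A_+=\operatorname{diag}(Y_N,\alpha M_N)$ and $\mathcal N=\operatorname{diag}(A_+,\alpha^{-1}Y_N)$.

**Lemma 4.1.** *The eigenvalues of $\mathcal N^{-1}\mathcal A$ have moduli in $[\frac18,2]$, and $BA_+^{-1}B^\top\ge\frac{3}{4\alpha}Y_N$.*

*Proof.* Choose a $Y_N$-orthonormal basis $z_i$ with $M_Nz_i=m_iY_Nz_i$, so that $0<m_i<1$. The vectors $(z_i,0,0)$, $(0,z_i/\sqrt{\alpha m_i},0)$ and $(0,0,\sqrt\alpha z_i)$ form an $\mathcal N$-orthonormal basis. In it, $\mathcal A$ is the direct sum of the symmetric matrices

$$\begin{bmatrix}m&0&1-m\\0&1&-\sqrt m\\1-m&-\sqrt m&0\end{bmatrix},\qquad m=m_i .$$

The absolute row sums are at most $2$, and the determinant is $-m^2-(1-m)^2\le-\frac12$. This proves the first claim. In the same basis, $BA_+^{-1}B^\top$ is diagonal with entries $(1-m)^2+m\ge\frac34$. □

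Given symmetric positive definite (spd) matrices $\hat A$ and $\hat S$, let $H=B\hat A^{-1}B^\top$. The Schöberl-Zulehner preconditioner is

$$\mathcal P=\begin{bmatrix}\hat A&B^\top\\B&H-\hat S\end{bmatrix}=\begin{bmatrix}I&0\\B\hat A^{-1}&I\end{bmatrix}\begin{bmatrix}\hat A&0\\0&-\hat S\end{bmatrix}\begin{bmatrix}I&\hat A^{-1}B^\top\\0&I\end{bmatrix}. \tag{5}$$

Their PCG is the CG method for $\mathcal P^{-1}\mathcal A$ in the scalar product given by $\mathcal D=\mathcal P-\mathcal A=\operatorname{diag}(\hat A-A,H-\hat S)$.

**Lemma 4.2.** *Let $\hat A>A$, $\hat S<H$ and $\operatorname{diag}(\hat A,\hat S)\sim\mathcal N$. Then $\mathcal P^{-1}\mathcal A$ is self-adjoint in the $\mathcal D$-product, and its eigenvalues satisfy $\lambda\sim1$.*

*Proof.* The matrix $\mathcal D$ is spd, and $\mathcal D\mathcal P^{-1}\mathcal A=\mathcal D-\mathcal D\mathcal P^{-1}\mathcal D$ is symmetric. So the eigenvalues are real. In the basis of Lemma 4.1, the matrices $\mathcal A^{\pm1}$, $B$, $\hat A^{\pm1}$ and $\hat S^{\pm1}$ have bounded norms. By (5), the same holds for $\mathcal P^{\pm1}$. Hence $|\lambda|\sim1$.

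If $\lambda<0$, then $\mathcal A+t\mathcal D$ is singular for $t=\lambda/(\lambda-1)\in(0,1)$. However, its leading block $A_t=(1-t)A+t\hat A$ satisfies $0<A_t\le\hat A$, and its Schur complement is

$$t(H-\hat S)-BA_t^{-1}B^\top\le(H-\hat S)-H<0 .$$

This is a contradiction. □

One PCG step needs $\mathcal O(N)$ operations and a bounded number of products with $K_N$, $M_N$, $\hat A^{-1}$ and $\hat S^{-1}$. Indeed, $\mathcal P^{-1}$ is applied through (5). Each scalar product has a factor $\mathcal P^{-1}r$ with known $r$, and $\mathcal D\mathcal P^{-1}r=r-\mathcal A\mathcal P^{-1}r$.

We recall the standard error bounds, see [13]. Let $\kappa$ be the ratio of the largest to the smallest modulus of an eigenvalue of the preconditioned matrix. Then $k$ steps of CG multiply the energy norm of the error by at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$. For MINRES with an spd preconditioner, the factor for the preconditioned residual norm is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^{\lfloor k/2\rfloor}$. Relative accuracy refers to these norms.

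### 4.2 Additive Schwarz preconditioners

We use the identity behind the fictitious space method [20]. If $W$ is spd and $G$ is surjective, then

$$C^{-1}=GW^{-1}G^\top\quad\text{implies}\quad\underline y^\top C\underline y=\min\{\xi^\top W\xi:\ G\xi=\underline y\}. \tag{6}$$

Indeed, $\xi=W^{-1}G^\top C\underline y$ solves $G\xi=\underline y$ and is $W$-orthogonal to $\ker G$.

Define the shift $X$ on polynomials by $XL_0=L_1$ and $XL_k=L_{k-1}$ for $k\ge1$. Let $T_\pm=\frac12(\mathrm{id}\pm X)$.

**Lemma 4.3.** *The operators $T_\pm$ map $\Pi_p$ into itself for every $p\ge1$, and they are bounded in $L_2$ and $H^1$ independently of $p$. Moreover,*

$$T_++T_-=\mathrm{id},\qquad(T_\pm\varphi)(\pm1)=\varphi(\pm1),\qquad(T_\pm\varphi)(\mp1)=0,$$

*and the reflection $x\mapsto-x$ interchanges $T_+$ and $T_-$.*

*Proof.* Clearly $X\Pi_p\subset\Pi_p$. The $L_k$ are orthogonal and neighbouring ones have comparable norms, so $X$ is bounded in $L_2$. Further, $Xb_0=b_1$, $Xb_1=b_0$, $Xb_2=0$ and $Xb_k=b_{k-1}$ for $k\ge3$. Thus $X$ acts on the coefficients by

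$$(a_0,a_1,a_2,a_3,\dots)\mapsto(a_1,a_0,a_3,a_4,\dots).$$

By Lemma 3.2, it is bounded in $H^1$ and $(X\varphi)(\pm1)=\pm\varphi(\pm1)$. Finally, $X$ reverses parity, so it anticommutes with the reflection. □

Let $\mathbb V_h\subset\mathbb Y_N$ be the subspace of degree one. For a vertex $\mathtt v$, let $\Omega_{\mathtt v}$ be the union of the elements that contain $\mathtt v$. The patch space of [3] is

$$\mathbb V_{\mathtt v}=\{y\in\mathbb Y_N:\ \operatorname{supp}y\subset\Omega_{\mathtt v}\}.$$

Its subspace $\mathbb V^0_{\mathtt v}$ consists of the functions that vanish on all facets not containing $\mathtt v$. The two spaces can differ only if the patch touches the Neumann boundary. Both are spanned by basis functions.

**Theorem 4.4.** *Under Assumptions 2.1 and 3.1, all $y\in\mathbb Y_N$ and $\varepsilon\ge0$ satisfy*

$$\mathfrak p_\varepsilon(y)\sim\min\Big\{\mathfrak p_\varepsilon(y_h)+\sum_{\mathtt v}\mathfrak p_\varepsilon(y_{\mathtt v}):\ y=y_h+\sum_{\mathtt v}y_{\mathtt v},\ \ y_h\in\mathbb V_h,\ y_{\mathtt v}\in\mathbb V_{\mathtt v}\Big\}.$$

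*The same holds with $\mathbb V^0_{\mathtt v}$ in place of $\mathbb V_{\mathtt v}$.*

*Proof.* On each element, at most $2^d+1$ terms of a decomposition are nonzero. This gives the estimate $\preceq$.

For the converse, let $y_h\in\mathbb V_h$ take the mean value of $y$ over $\Omega_{\mathtt v}$ at each vertex $\mathtt v\notin\overline{\Gamma_{\mathcal D}}$. Put $z=y-y_h$. Clément's estimates [11, 1], which follow from the Poincaré and Friedrichs inequalities on the patches, state that

$$\|y_h\|_0\preceq\|y\|_0,\qquad\|y_h\|_1^2+\sum_sh_s^{-2}\|z\|^2_{0,\mathcal R_s}\preceq\|y\|_1^2 . \tag{7}$$

If $\mathtt v=\Phi_s(e)$ with $e\in\{\pm1\}^d$, define

$$y_{\mathtt v}\circ\Phi_s=(T_{e_1}\otimes\dots\otimes T_{e_d})\,\hat z_s ,$$

and let $y_{\mathtt v}=0$ outside $\Omega_{\mathtt v}$. By Lemma 4.3, the degrees are not raised and $\sum_{\mathtt v}y_{\mathtt v}=z$. Also, $y_{\mathtt v}$ vanishes on the facets that do not contain $\mathtt v$.

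On a vertex, edge or face containing $\mathtt v$, the function $y_{\mathtt v}$ arises from the restriction of $z$ by the same rule in lower dimension. This rule is invariant under the symmetries of the cube, so its result does not depend on the element. Hence $y_{\mathtt v}$ is continuous and vanishes on $\Gamma_{\mathcal D}$, that is, $y_{\mathtt v}\in\mathbb V^0_{\mathtt v}$.

Remark 3.3 and scaling give

$$\|y_{\mathtt v}\|_{0,\mathcal R_s}\preceq\|z\|_{0,\mathcal R_s},\qquad\|y_{\mathtt v}\|_{1,\mathcal R_s}\preceq\|z\|_{1,\mathcal R_s}+h_s^{-1}\|z\|_{0,\mathcal R_s}.$$

After squaring and summing, (7) shows that this one decomposition is stable in $L_2$ and in $H^1$. It is therefore stable in every $\mathfrak p_\varepsilon$. □

### 4.3 Solvers on the patches

The next lemma provides redundant coordinates on $\Pi_p$ in which both norms are diagonal, up to constants. Only a few of the coordinates affect the boundary values.

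**Lemma 4.5.** *For every $p\ge1$ there are a set $\mathcal I$ of $\mathcal O(p)$ indices, weights $\lambda_\mu>0$ for $\mu\in\mathcal I$, and linear maps $E:\mathbb R^{\mathcal I}\to\Pi_p$ and $F:\Pi_p\to\mathbb R^{\mathcal I}$ with $EF=\mathrm{id}$, such that:*

- *(a) With $|\xi|_r^2=\sum_\mu\lambda_\mu^{2r}\xi_\mu^2$, one has $\|E\xi\|_r\preceq|\xi|_r$ and $|F\varphi|_r\preceq\|\varphi\|_r$ for $r=0,1$.*
- *(b) In the basis $b_k$, the maps $E$ and $E^\top$ can be set up and applied in $\mathcal O(p)$ operations.*
- *(c) The values $(E\xi)(\pm1)$ depend only on the $\xi_\mu$ with $\mu$ in a set $\mathcal I_\partial$ of $\mathcal O(1+\log p)$ indices.*

*Proof.* Even and odd polynomials are orthogonal in both norms, so we treat them separately. Fix a parity $\nu\in\{0,1\}$, and let $n$ be the dimension of the corresponding subspace of $\Pi_p$.

**1. Passage to linear elements.** Identify $\varphi=\sum_k a_kb_k$ with the piecewise linear function $g$ on $[0,n^2]$ that has the nodal values $g(i^2)=a_{2i+\nu}$, $0\le i\le n$. Note that $g(n^2)=0$. The $i$-th interval has length $2i+1$, so Lemma 3.2 becomes

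$$\|\varphi\|_0\sim\|g'\|,\qquad\|\varphi\|_1\sim\|g\|, \tag{8}$$

where $\|\cdot\|$ is the norm of $L_2(0,n^2)$.

For $0\le j\le J=\lfloor\log_2n\rfloor$, the mesh of level $j$ has the nodes $(2^ji)^2$ with $0\le i<n_j=\lfloor n/2^j\rfloor$, and the last node $n^2$. Let $\mathbb W_j$ be the space of continuous piecewise linear functions on it that vanish at $n^2$. These spaces decrease with $j$, and $g\in\mathbb W_0$. Let $Q_j$ be the $L_2$ projection onto $\mathbb W_j$, and let $Q_{J+1}=0$. Put

$$\eta_j(t)=2^j(2^j+\sqrt t),\qquad[f]_j=\|f/\eta_j\|.$$

The length of the $i$-th interval of level $j$ and the values of $\eta_j$ on it are all $\sim4^j(i+1)$. Moreover, $2\eta_j\le\eta_{j+1}\le4\eta_j$.

**2. Multilevel estimates.** We claim that, for $f\in L_2$, $g\in\mathbb W_0$ and $w_j\in\mathbb W_j$,

$$[Q_jf]_j\preceq[f]_j,\qquad\sum_j[(Q_j-Q_{j+1})g]_j^2\preceq\|g'\|^2,\qquad\Big\|\sum_jw_j'\Big\|^2\preceq\sum_j[w_j]_j^2 . \tag{9}$$

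For the first estimate, let $v=Q_jf$ have the nodal values $v_i$. Let $\tilde v\in\mathbb W_j$ have the nodal values $\omega_iv_i$, where $\omega_i=16^{-j}(i+1)^{-2}$. Since $1\le\omega_i/\omega_{i+1}\le4$, the integral of $v\tilde v$ over the $i$-th interval, of length $l$, is

$$\frac l6\big(2\omega_iv_i^2+(\omega_i+\omega_{i+1})v_iv_{i+1}+2\omega_{i+1}v_{i+1}^2\big)\ge\frac l8\big(\omega_iv_i^2+\omega_{i+1}v_{i+1}^2\big).$$

On this interval, $\omega_i\sim\omega_{i+1}\sim\eta_j^{-2}$. Thus $[v]_j^2\preceq\int v\tilde v=\int f\tilde v\le[f]_j\|\eta_j\tilde v\|\preceq[f]_j[v]_j$.

For the second estimate, let $g_k\in\mathbb W_k$ be the nodal interpolant of $g$, let $g_{J+1}=0$, and put $d_k=g_k-g_{k+1}$. For $k<J$, the function $d_k$ vanishes at the nodes of level $k+1$, and $d_J$ vanishes at $n^2$. Hence the $d_k'$ are orthogonal, and Friedrichs' inequality gives $[d_k]_k\preceq\|d_k'\|$. The operator $Q_j-Q_{j+1}$ annihilates $d_k$ for $k>j$. By the first estimate on the levels $j$ and $j+1$,

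$$[(Q_j-Q_{j+1})g]_j\preceq\sum_{k\le j}[d_k]_j\preceq\sum_{k\le j}2^{k-j}\|d_k'\|.$$

Young's convolution inequality and $\sum_k\|d_k'\|^2=\|g'\|^2$ finish the argument.

For the third estimate, let $j\le k$ and let $\Delta$ be an interval of level $k$. The derivative $w_k'$ is constant on $\Delta$, with $|w_k'|\preceq|\Delta|^{-1/2}\|w_k/\eta_k\|_\Delta$. The subintervals of level $j$ have length $\preceq2^{j-k}|\Delta|$. So at both ends of $\Delta$ we have $|w_j|\preceq(2^{j-k}|\Delta|)^{1/2}\|w_j/\eta_j\|_\Delta$. Integrating $w_j'w_k'$ over $\Delta$ and summing over $\Delta$, we obtain

$$\Big|\int w_j'w_k'\Big|\preceq2^{(j-k)/2}[w_j]_j[w_k]_k .$$

Summation over $j$ and $k$ completes the proof of (9).

**3. The maps.** Define

$$Fg=\big((Q_j-Q_{j+1})g\big)_{j=0}^J,\qquad E(w_0,\dots,w_J)=\sum_j(w_j-Q_{j+1}w_j).$$

Then $EF=\mathrm{id}$. Let $\lambda_{j,i}$ be the largest power of two not exceeding $4^j(i+1)$. As coordinate $\xi_{j,i}$ take $\lambda_{j,i}^{-1/2}$ times the $i$-th nodal value of $w_j$, for $0\le i<n_j$. Then

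$$|\xi|_0^2\sim\sum_j[w_j]_j^2,\qquad|\xi|_1^2\sim\sum_j\|w_j\|^2 .$$

In view of (8), claim (a) for $r=0$ follows from (9). For $r=1$ it follows from the $L_2$ orthogonality of the ranges of the $Q_j-Q_{j+1}$.

Computing $Q_{j+1}w_j$ takes one tridiagonal solve and $\mathcal O(n_j)$ further operations. The sum is accumulated from coarse to fine. As $\sum_jn_j\le2n$, this proves (b) for $E$. For $E^\top$, the transposed steps are run in reverse order.

**4. Boundary values.** The weights are powers of two in $[1,n^2]$, so they take $\mathcal O(1+\log p)$ values. Group the indices by weight. The coefficient vector of the functional $\xi\mapsto(E\xi)(1)$ is found by one application of $E^\top$. In each group, choose a Householder reflection that maps the corresponding part of this vector to a multiple of a unit vector.

Let $U$ be the direct sum of these reflections, and replace $E,F$ by $EU,UF$. Since $U$ preserves both norms and costs $\mathcal O(p)$, claims (a) and (b) remain true. Now only one index per group contributes to $(E\xi)(1)$, and by parity the same holds at $-1$. □

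**Theorem 4.6.** *Let Assumptions 2.1 and 3.1 hold, and let $p_s=p$ for all $s$. For every vertex $\mathtt v$ and every $\varepsilon\ge0$ there is an spd matrix $C_{\mathtt v,\varepsilon}$ with $\underline y^\top C_{\mathtt v,\varepsilon}\underline y\sim\mathfrak p_\varepsilon(y)$ on $\mathbb V^0_{\mathtt v}$. Its inverse can be set up and applied in $\mathcal O(p^d)$ operations.*

*Proof.* Parametrize the elements of the patch so that $\mathtt v=\Phi_s(1,\dots,1)$. A family of polynomials $\hat y_s\in\Pi_p^{\otimes d}$ defines a function in $\mathbb V^0_{\mathtt v}$ exactly if it meets a bounded number of conditions of two kinds:

- The restriction of $\hat y_s$ to a certain facet is zero.
- The restrictions of $\hat y_s$ and $\hat y_{s'}$ to the intersection of their elements agree, after a fixed permutation of the variables.

Taking a restriction means applying the functionals $\varphi\mapsto\varphi(\pm1)$ in some of the variables.

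Impose the same conditions on families $\xi=(\xi_s)$ of tensors $\xi_s\in(\mathbb R^{\mathcal I})^{\otimes d}$, using the functionals $\gamma_\pm(\zeta)=(E\zeta)(\pm1)$ instead. Call the resulting space $\mathcal X$. By the definition of $\gamma_\pm$, the elementwise map $E^{\otimes d}$ takes $\mathcal X$ into $\mathbb V^0_{\mathtt v}$. Since $\gamma_\pm(F\varphi)=\varphi(\pm1)$, the map $F^{\otimes d}$ takes $\mathbb V_{\mathtt v}^0$ into $\mathcal X$. It is a right inverse of $E^{\otimes d}$.

Each $\hat y_s$ vanishes on a facet. By Friedrichs' inequality and scaling,

$$\mathfrak p_\varepsilon(y)\sim\sum_sh_s^d\big(\|\hat y_s\|_0^2+\varepsilon h_s^{-2}\|\hat y_s\|_1^2\big).$$

Equip $\mathcal X$ with the diagonal norm

$$|\xi|^2=\sum_s\sum_{\mu\in\mathcal I^d}h_s^d\big(1+\varepsilon h_s^{-2}(\lambda_{\mu_1}^2+\dots+\lambda_{\mu_d}^2)\big)\,\xi_{s,\mu}^2 .$$

By Lemma 4.5(a) and the argument of Remark 3.3, both maps are bounded with respect to these norms. Therefore $\min\{|\xi|^2:\xi\in\mathcal X,\ E^{\otimes d}\xi=y\}\sim\mathfrak p_\varepsilon(y)$. Formula (6) on $\mathcal X$, with $G=E^{\otimes d}$, now defines a matrix $C_{\mathtt v,\varepsilon}$ with the required equivalence.

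It remains to count operations. To apply $G$, we apply $E$ in each direction and read every patch coefficient from one fixed element. Thus $G$ and $G^\top$ cost $\mathcal O(p^d)$. The middle factor in (6) amounts to minimizing $\frac12|\xi|^2-r^\top\xi$ over $\mathcal X$ for a given $r$.

Define the *type* of the unknown $\xi_{s,\mu}$ as the multiset of those entries of $\mu$ that lie outside $\mathcal I_\partial$. Each scalar constraint fixes some entries, up to their order, and by Lemma 4.5(c) sums the others over $\mathcal I_\partial$. So it involves unknowns of a single type. As the norm is diagonal, the minimization splits into independent problems, one for each type.

Let $\ell=\#\mathcal I_\partial$. There are $\mathcal O(p^k)$ types with $k$ entries, and each has $\mathcal O(\ell^{d-k})$ unknowns and constraints. Since $\ell^3\preceq p$, Gaussian elimination solves all these problems in

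$$\mathcal O\Big(\sum_{k=0}^dp^k\ell^{3(d-k)}\Big)=\mathcal O(p^d)$$

operations. □

### 4.4 Final condition number estimates

Let $M_h$ and $Y_h$ be the blocks of $M_N$ and $Y_N$ that belong to $\mathbb V_h$. Elementwise scaling gives $\operatorname{diag}(M_h)\sim M_h$. For $Y_h$ we use the same input as [3, (24)], where the multigrid method of [21] is chosen for this purpose.

**Assumption 4.7.** *An spd matrix $C_h\sim Y_h$ is given whose inverse can be applied in $\mathcal O(\dim\mathbb V_h)$ operations.*

With the Boolean restriction matrices $P_h$ and $P_{\mathtt v}$ onto the subspaces, put

$$C_Y^{-1}=P_h^\top C_h^{-1}P_h+\sum_{\mathtt v}P_{\mathtt v}^\top C_{\mathtt v,\sqrt\alpha}^{-1}P_{\mathtt v},\qquad C_M^{-1}=P_h^\top\operatorname{diag}(M_h)^{-1}P_h+\sum_{\mathtt v}P_{\mathtt v}^\top C_{\mathtt v,0}^{-1}P_{\mathtt v}.$$

Trivial patch spaces are omitted. Two choices of the local matrices are considered.

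- **Exact patch solves.** The degrees are arbitrary, and $C_{\mathtt v,\varepsilon}$ is the Gram matrix of $\mathfrak p_\varepsilon$ on $\mathbb V_{\mathtt v}$. These are the preconditioners [3, (23)].
- **Fast patch solves.** The degree is uniform, and $C_{\mathtt v,\varepsilon}$ is the matrix on $\mathbb V^0_{\mathtt v}$ from Theorem 4.6.

In both cases, (6) and Theorem 4.4 give $C_Y\sim Y_N$ and $C_M\sim M_N$. That is,

$$c_{1,Y}C_Y\le Y_N\le c_{2,Y}C_Y,\qquad c_{1,M}C_M\le M_N\le c_{2,M}C_M \tag{10}$$

with positive constants that can be chosen independently of the mesh size, the degrees and $\alpha$. Let $\rho=\min\{c_{1,Y}/c_{2,Y},\,c_{1,M}/c_{2,M}\}$. As in [3, (26), (27)], define

$$\hat A=\sigma\operatorname{diag}(c_{2,Y}C_Y,\ \alpha c_{2,M}C_M),\qquad\hat S=\tau\frac{\sqrt3}{2\alpha}c_{1,Y}C_Y . \tag{11}$$

The parameters are fixed numbers with

$$\sigma>1,\qquad0<\tau<\frac{\sqrt3\,\rho}{2\sigma}. \tag{12}$$

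**Theorem 4.8.** *Let Assumptions 2.1, 3.1 and 4.7 hold, and let $\hat A,\hat S$ be given by (11), (12) with exact or fast patch solves. Then the Schöberl-Zulehner PCG for (4) reaches the relative accuracy $\delta\in(0,\frac12)$ in $\mathcal O(\log\delta^{-1})$ steps, uniformly in the mesh size, the degrees and $\alpha$.*

*Suppose in addition that products with $K_N$ and $M_N$ cost $\mathcal O(N)$, and that the bounds (10) are available at cost $\mathcal O(N)$. Then, for fixed $\delta$, the system is solved in $\mathcal O(N)$ operations, uniformly in $\alpha$,*

1. *with fast patch solves, for every uniform degree $p$;*
2. *with exact patch solves, whenever $\sum_{\mathtt v}(\dim\mathbb V_{\mathtt v})^3=\mathcal O(N)$.*

*Proof.* By (10) and (11),

$$\sigma A_+\le\hat A\le\frac\sigma\rho A_+,\qquad\rho\,\frac{\sqrt3\,\tau}{2\alpha}Y_N\le\hat S\le\frac{\sqrt3\,\tau}{2\alpha}Y_N .$$

Since $\rho>\tau$, this gives $\operatorname{diag}(\hat A,\hat S)\sim\mathcal N$, with constants depending only on $\sigma$ and $\tau$. Moreover, $\hat A>A_+\ge A$. Lemma 4.1 and (12) yield

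$$H\ge\frac\rho\sigma BA_+^{-1}B^\top\ge\frac{3\rho}{4\sigma\alpha}Y_N>\hat S .$$

So Lemma 4.2 applies and bounds the number of steps.

It remains to show that $C_Y^{-1}$ and $C_M^{-1}$ cost $\mathcal O(N)$. For the coarse terms this is Assumption 4.7 or trivial. In case 1, a nontrivial space $\mathbb V_{\mathtt v}^0$ has dimension at least $\max\{1,(p-1)^d\}\succeq p^d$, and each basis function lies in at most $2^d$ of these spaces. By Theorem 4.6, all patch solves together cost $\mathcal O(N)$. In case 2, dense Cholesky factorizations suffice. □

**Theorem 4.9.** *Let Assumptions 2.1, 3.1 and 4.7 hold. Then the conclusions of Theorem 4.8 hold for MINRES with the preconditioner $\operatorname{diag}(C_Y,\alpha C_M,\alpha^{-1}C_Y)$. The operation counts again require products with $K_N$ and $M_N$ of cost $\mathcal O(N)$, but the constants in (10) need not be known. For the preconditioner $\operatorname{diag}(C_Y,\alpha C_M,C_Y)$ of [3], the same holds with constants depending on $\alpha$.*

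*Proof.* The first preconditioner is spectrally equivalent to $\mathcal N$ uniformly in $\alpha$, and the second for each fixed $\alpha$. By Lemma 4.1, the eigenvalues of the preconditioned matrix have moduli bounded from above and away from zero. The cost of a step is estimated as before. □

The robustness gained by the factor $\alpha^{-1}$ in the last block is a known feature of this block preconditioner, see [25].

**Remark 4.10.** The following points relate these theorems to the statements in [3].

1. *Cost.* Case 1 of Theorem 4.8 contains both operation counts of [3, Theorem 4.8]. The fast patch solver takes the place of the wavelet solver used there, and it needs no tensor product arrangement of the elements. For unbounded uniform degrees, we do not claim that the exact patch inverses can be applied at linear cost.

2. *BC-FEM.* The argument in [3] for exact patch solves concerns BC-FEM [16]. There, the $l$-th layer from the boundary has $\mathcal O(2^{-l}N)$ elements of degree $\mathcal O(1+l)$, so case 2 applies. Meshes with hanging nodes, which occur in the experiments of [3], are not treated here.

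3. *Matrix-vector products.* Their linear cost is used tacitly in [3]. It is automatic in case 2. For a uniform degree, it holds for affine elements with elementwise constant $D$ and $c$, since $K_N$ and $M_N$ then have $\mathcal O(N)$ nonzero entries. Without this hypothesis, the cost in case 1 is $\mathcal O(N)$ plus a bounded number of such products.

4. *Scaling.* The conditions printed in [3] are $\sigma<1$ and $\tau<1$. They have to be replaced by (12) if (10) is to guarantee $\mathcal D>0$. To see this, take $C_Y=Y_N$, $C_M=M_N$ and all constants in (10) equal to one. Then $\hat A-A$ contains the block $(\sigma-1)\alpha M_N$. In the basis of Lemma 4.1, $H-\hat S$ is diagonal with entries $(1-m_i+m_i^2)/\sigma-\sqrt3\tau/2$, and $m_i=\frac12$ occurs for suitable $\alpha$. In this example, both restrictions in (12) are necessary.
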